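# Optimal Depth of Memory in Layered Neural Networks with Common Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamana and Okada studied a layered Hebbian memory in which uniform noise in the connections gives all neurons of a layer the same Gaussian input. We ask how much better any other couplings can do. We allow arbitrary couplings of bounded operator norm, chosen without knowledge of this noise, between layers of $N$ sign neurons with no thresholds and no other noise. For large $L$, the number of bits that the best network carries through $L$ layers is of order $N/(\log L)^2$. We prove an upper bound for all networks and give an explicit network that attains it up to a constant factor. A single bit therefore survives to depth $\exp\Theta(\sqrt N)$, for any fixed strength of the common input. For $\alpha N$ random patterns with $\alpha<1$, presented without error, the optimal depth of retrieval with nonvanishing probability is $\exp\Theta(\sqrt{N/\log N})$. In the Hebbian order parameter equations, by contrast, the mean overlap decays exponentially with depth.

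**Keywords:** common input, synfire chain, associative memory model, memory lifetime, mutual information

## 1. Introduction

In the synfire chain of Abeles [1], pools of neurons are joined in series and activity is handed from each pool to the next. A basic question is how long this activity survives [2]. Amari et al. [3] showed that input shared by the neurons of a pool makes its activity vary from sample to sample, however large the pool is.

Yamana and Okada [4] added such a common input to the layered associative memory [5], with $\alpha N$ patterns stored by the Hebb rule. They derived a recursion for the distribution of the overlap, and followed its retrieval and nonretrieval peaks to the hundredth layer. Recurrent networks were later treated in a similar way [6, 7]. In this recursion the retrieval peak is a transient (§3.1). One may ask how much of the loss is forced by the common input, and how much is due to the learning rule.

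Limits valid for all networks are known when noise acts independently on each unit [8–10]. The simplest argument of this kind waits until one layer erases everything, and for common input it bounds the depth only by $e^{O(N)}$. In the other direction, Semenova and Brunner [11] cancel shared noise by subtracting the output of a "ghost" neuron that has no input. Their noise is added after the nonlinearity. Here it enters before the sign function, where it cannot simply be subtracted. We know of no earlier determination of the optimal depth in this setting.

In this paper we determine its logarithm up to constant factors. Let the couplings have operator norm at most $K$, let the common input have standard deviation $\delta$, and put $g=K/\delta$. For large $L$, the number $k$ of bits that can be carried through $L$ layers obeys

$$k\,(\log L)^2\asymp g^4N .$$

We then build a memory for $\alpha N$ random patterns, $\alpha<1$. When it is started from a stored pattern, its retrieval peak is present from layer $2\log N$ to layer $\exp(cg^2\sqrt{N/\log N})$. The dependence of this exponent on $N$ is optimal.

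Several ingredients are borrowed. Following the distance between two copies of a network is standard [12]. Staggered thresholds are the principle of the flash converter, and are related to the threshold arrays of Stocks [13]. Our neurons without input are ghost neurons in the sense of [11]. We also use a reference sign as in differential signalling, the projection rule [14], and Doeblin's splitting of a probability law.

## 2. Layered Associative Memory Model

The state of layer $\ell$ is $x^\ell\in\{\pm1\}^N$, and

$$x_i^{\ell+1}=\operatorname{sgn}\Big(\sum_jJ_{ij}^\ell x_j^\ell\Big),\qquad J_{ij}^\ell=A_{ij}^\ell+w_j^\ell,\tag{1}$$

with $\operatorname{sgn}0=1$. The $w_j^\ell$ are independent ${\cal N}(0,\delta^2/N)$ variables, with $\delta>0$. The matrices $A^\ell$ are fixed independently of $w$, and $x^0$ is independent of $w$. We call $(A^\ell x^\ell)_i$ the *field* of neuron $i$. Equation (1) can be written as

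$$x_i^{\ell+1}=\operatorname{sgn}\big((A^\ell x^\ell)_i+\eta^\ell\big),\qquad \eta^\ell=\sum_jw_j^\ell x_j^\ell .\tag{2}$$

Given $x^0,w^0,\dots,w^{\ell-1}$, the common input $\eta^\ell$ has law ${\cal N}(0,\delta^2)$. Hence the $\eta^\ell$ are independent of each other and of $x^0$.

The patterns $\xi^{\ell,\mu}$, $\mu=1,\dots,p$, consist of independent fair signs and form the columns of a matrix $\Xi^\ell$. The overlap is $m^{\ell,\mu}=\xi^{\ell,\mu}\cdot x^\ell/N$. The model of [4] is the case $A^\ell=\Xi^{\ell+1}(\Xi^\ell)^{\sf T}/N$.

Since the sign function ignores scale, the couplings must be normalized. We say that a network has *gain* $K$ if $\|A^\ell\|\le K$ for all $\ell$, in the Euclidean operator norm, and we put $g=K/\delta$. The uniform chain $A_{ij}=1/N$ has gain 1. The Hebb and projection rules at load $\alpha<1$ have gain bounded independently of $N$, by the following known result.

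**Fact** [15]. For each $y<1$ there is $c>0$ such that an $n\times p$ matrix of independent fair signs with $p\le yn$ has all its singular values in $[c\sqrt n,\sqrt n/c]$, with probability at least $1-2e^{-cn}$.

Logarithms are natural, and $\mathbf e_j$ denotes a coordinate vector.

## 3. Theory

### 3.1 Hebbian couplings

For comparison, we first examine the order parameter equations of [4], which we take as given. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\sigma^2$ be the variance of the cross-talk noise, and put $r=m/\sigma$ and $z=\eta/\sigma$. One step is

$$m'=\Phi(z+r)-\Phi(z-r),\qquad \sigma'^2=\alpha+V^2,\qquad V=\phi(z+r)+\phi(z-r).$$

Take $\alpha>0$, $0\le m^0\le1$ and $\sigma^0=\sqrt\alpha$. Since $V^2\le2/\pi$, we always have $\alpha\le\sigma^2\le\alpha+2/\pi$. Moreover,

$$m'=\phi(z)\int_{-r}^re^{-s^2/2}\cosh(zs)\,ds\le2r\phi(z)\cosh(zr)=re^{r^2/2}V .$$

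Thus $r'\le re^{r^2/2}\rho^2$, where $\rho=(1+\pi\alpha/2)^{-1/4}<1$. Define $r_0>0$ by $e^{r_0^2/2}=1/\rho$. Once $r\le r_0$, every later step multiplies $r$ by at most $\rho$.

Since $m'\le1-\Phi((\eta-1)/\sigma)$, any input above some $\eta_0(\alpha)$ gives $r'\le r_0$. Asking whether such an input occurs in the first $\lfloor\ell/2\rfloor$ steps, we obtain

$$\mathbb E\,m^\ell\le{\rm Prob}[\eta\le\eta_0]^{\lfloor\ell/2\rfloor}+r_0\sqrt{\alpha+2/\pi}\;\rho^{\lfloor\ell/2\rfloor}.\tag{3}$$

The retrieval peak therefore disappears on a scale that depends only on $\alpha$ and $\delta$.

### 3.2 Loss of information in an arbitrary network

An input larger than $K\sqrt N$ erases a layer at once. We show that a short rising burst of inputs, the largest of order $KN^{1/4}$, is already enough. Put

$$B(R)=8K^4N/R^4 .$$

**Lemma 1.** Let $\|A\|\le K$. Let $x,y\in\{\pm1\}^N$ be at Hamming distance $D$, and put $h=Ax$, $h'=Ay$. Let $\eta$ be uniform on $[R,2R]$. Let $\chi_i$ be the indicator of $\operatorname{sgn}(h_i+\eta)\ne\operatorname{sgn}(h'_i+\eta)$, and put $\lambda_i=R|h'_i+\eta|/K^2$. Then

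$$\mathbb E\sum_i\chi_i\le\sqrt{B(R)D},\tag{4}$$

$$\mathbb E\sum_i\big(\lambda_i\chi_i+e^{-\lambda_i}\big)\le2D+2B(R).\tag{5}$$

*Proof.* We have $\|h\|^2,\|h'\|^2\le K^2N$ and $\|h-h'\|^2\le4K^2D$.

The event $\chi_i=1$ requires $-\eta$ to lie between $h_i$ and $h_i'$, which has probability at most $|h_i-h'_i|/R$. It also requires $\min(h_i,h_i')\le-R$, which holds for at most $2K^2N/R^2$ indices. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_i\chi_i\le\frac1R\sqrt{2K^2N/R^2}\,\sqrt{4K^2D},$$

which is Eq. (4).

Integrating over the same interval gives $\mathbb E\lambda_i\chi_i\le(h_i-h'_i)^2/(2K^2)$. These terms sum to at most $2D$.

For every $i$ we have $\mathbb Ee^{-\lambda_i}\le2K^2/R^2$. At most $4K^2N/R^2$ indices have $|h_i'|\ge R/2$, so together they contribute at most $B(R)$. Each of the other indices satisfies

$$\mathbb Ee^{-\lambda_i}\le\frac1R\int_R^\infty e^{-R(\eta-R/2)/K^2}d\eta=\frac{K^2}{R^2}e^{-R^2/(2K^2)}\le\frac{2K^4}{R^4}.$$

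Together these contribute at most $B(R)/4$. ∎

Give $x^0$ any distribution. For a fixed sequence $\eta=(\eta^0,\eta^1,\dots)$, let $S_\ell(\eta)$ be the entropy of $x^\ell$ under Eq. (2). Each layer is then a function of the preceding one. Hence $S_\ell(\eta)$ is nonincreasing in $\ell$, and

$$I(x^0;x^\ell\mid\eta)=\mathbb E\,S_\ell(\eta).\tag{6}$$

**Lemma 2.** Consider a network of gain $K$. Let $R\ge2K$, $T=\lceil\log_2(R/K)\rceil$ and $R_j=2^{-j}R$. Suppose that $T+1$ consecutive inputs are uniform on $[R_j,2R_j]$, for $j=T,T-1,\dots,0$ in this order. Suppose that they are independent of each other, of $x^0$ and of the earlier inputs. Then the layer produced by the last of them has $\mathbb E S\le514\,B(R)$.

*Proof.* Write $B=B(R)$, so that $B(R_j)=16^jB$. Run a second copy $y^\ell$ of Eq. (2) from a fixed initial state, with the same inputs. Let $d_j$ be the mean distance between the two copies just before the input with index $j$.

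By the choice of $T$, we have $d_T\le N\le16^{T+2}B$. By Eq. (4) and Jensen's inequality, $d_{j-1}\le\sqrt{16^jB\,d_j}$. Induction gives $d_j\le16^{j+2}B$, and in particular $d_0\le256B$.

Now consider the last step, with $\eta$ fixed. The copy $y$ and the numbers $\lambda_i$ are then deterministic, so the new state is determined by the indicators $\chi_i$. A binary variable with mean $q$ has entropy at most $\lambda q+\log(1+e^{-\lambda})$, for any $\lambda$. By subadditivity of entropy,

$$S(\eta)\le\sum_i\big(\lambda_i\,\mathbb E[\chi_i\mid\eta]+e^{-\lambda_i}\big).$$

Averaging over $\eta$ and using Eq. (5), we obtain $\mathbb ES\le2d_0+2B\le514B$. ∎

### 3.3 A network that withstands large common input

Neurons with zero field fire in synchrony, in the state $s^\ell=\operatorname{sgn}\eta^{\ell-1}$. We call a group of them the *synfire pool*, and write $s$ for its mean state. Couplings from this pool can give the next layer offsets $s\theta_i$, which replace the thresholds that the model lacks.

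Let $n$ be a power of two and let $\Delta>0$. Put

$$\theta_i=(2i-n-1)\Delta,\qquad u_i=s\theta_i+\eta\qquad(i=1,\dots,n).$$

Then $\sum_i\theta_i^2\le\Delta^2n^3/3$. If $s=\pm1$ and $|\eta|<n\Delta$, exactly one index has $u_i\in[-\Delta,\Delta)$. We call it the *active* index. It is the only index for which $\operatorname{sgn}(u_i+\Delta)\ne\operatorname{sgn}(u_i-\Delta)$.

**Lemma 3.** Let $n\ge8$ be a power of two, and let $N\ge(k+1)n^2$. There are a matrix $A$ with $\|A\|\le K$, used in every layer, an encoding of $k$ bits in $x^0$, and a decoder, with the following property. The decoder recovers the bits from $x^L$ whenever $|\eta^\ell|<K\sqrt n$ for all $\ell<L$.

*Proof.* Form $k+1$ *channels*, each consisting of $n$ pairs of neurons $(i,\pm)$. The remaining $N_0\ge\frac34(k+1)n^2$ neurons form the synfire pool. The content of a channel is the vector $y$ with $y_i=(x_{i,+}-x_{i,-})/2$.

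Let $H$ be a Hadamard matrix of order $n$, and put $\Delta=K/\sqrt n$. Give the pair $(i,\pm)$ of the same channel in the next layer the fields

$$s\theta_i\pm\Delta(Hy)_i .\tag{7}$$

The second term defines a linear map of norm $\Delta\sqrt n=K$. The first defines a map of squared norm

$$\frac{2(k+1)}{N_0}\sum_i\theta_i^2\le\frac{2(k+1)K^2n^2}{3N_0}\le K^2 .$$

The two maps read disjoint sets of neurons. Their ranges are orthogonal, since one is symmetric and the other antisymmetric within each pair. Hence $\|A\|\le K$.

Let the bits be $b_1,\dots,b_k=\pm1$, and put $b_0=1$. Start the pool at $+1$, and start channel $r$ with content $b_r\mathbf e_1$.

Suppose that in some layer the contents are $\tau b_r\mathbf e_j$, with $j$ and $\tau=\pm1$ common to all channels. The fields (7) are then $s\theta_i\pm\Delta\tau b_rH_{ij}$. If $|\eta|<n\Delta=K\sqrt n$, the two neurons of a pair disagree only at the active index $i$. The new contents are $(\tau H_{ij})\,b_r\mathbf e_i$, which have the same form.

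Thus $b_r$ is always the product of the nonzero entries of channels $r$ and $0$. ∎

The common input moves the active pair and changes its sign, but it does so identically in every channel. The Hadamard matrix lets a single pair shift all $n$ pairs of the next layer by $K/\sqrt n$. These small shifts together cover a range of order $K\sqrt n$.

### 3.4 Products under common input

To produce a stored pattern, the network must also compute. A *register of size $n$* consists of $4n$ neurons, and its content is

$$y_i=(x_{i,3}+x_{i,4}-x_{i,1}-x_{i,2})/2\qquad(i=1,\dots,n).$$

The map $x\mapsto y$ has norm 1. We also treat a single neuron as a register of size 1, whose content is its state.

Take two registers of size $n'$ with contents $y,y'$, and a target register of size $n$ in the next layer. Both sizes are powers of two. Let $H$ be an $n\times n'$ block of a Hadamard matrix of order $\max(n,n')$, and let $\Delta\le\max(n,n')^{-1/2}$. A *gate* gives the target the fields

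$$\begin{aligned}&s\theta_i\pm\tfrac\Delta2\big(H(y+y')\big)_i&&\text{for neurons }(i,1),(i,2),\\&s\theta_i\pm\tfrac\Delta2\big(H(y-y')\big)_i&&\text{for neurons }(i,3),(i,4).\end{aligned}\tag{8}$$

**Lemma 4.** Suppose that $y=\tau b\,\mathbf e_j$ and $y'=\tau b'\mathbf e_j$, with $s,\tau,b,b'=\pm1$ and $|\eta|<n\Delta$. Then the target has content $\tau'bb'\,\mathbf e_i$, where $i$ is the active index and $\tau'=\operatorname{sgn}u_i$.

For arbitrary real $y,y'$, the terms of Eq. (8) that contain $H$ have total squared norm at most $\|y\|^2+\|y'\|^2$. The offsets have total squared norm at most $\frac43n^2s^2$.

*Proof.* If $b=b'$, entry $i$ of the new content is

$$\operatorname{sgn}u_i-\tfrac12\big[\operatorname{sgn}(u_i+\Delta)+\operatorname{sgn}(u_i-\Delta)\big].$$

This equals $\operatorname{sgn}u_i$ at the active index and vanishes elsewhere. If $b=-b'$, the two pairs of neurons exchange roles and the sign is reversed. The norm bounds follow from $\Delta\|H\|\le1$, the parallelogram law, and $\Delta^2\le1/n$. ∎

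The pair $(i,\tau')$ depends only on $n,\Delta,s$ and $\eta$. Gates with the same $n$ and $\Delta$ therefore produce registers that can be multiplied again.

### 3.5 A memory for random patterns

Fix $0<\alpha<1$ and $0<\varepsilon<1-\alpha$, and let $p=\lfloor\alpha N\rfloor$. The first $N_1=\lceil(1-\varepsilon/4)N\rceil$ neurons of each layer form the *main pool*. Let $X^\ell$ consist of the first $N_1$ rows of $\Xi^\ell$.

By the Fact, there is $c_0=c_0(\alpha,\varepsilon)>0$ such that all singular values of $X^0,\dots,X^L$ lie in $[c_0\sqrt N,\sqrt N/c_0]$, except with probability $2(L+1)e^{-c_0N}$. When they do, we call the patterns *regular*.

**Lemma 5.** There are $K_1,c_1>0$, depending only on $\alpha$ and $\varepsilon$, such that the following holds for large $N$. For regular patterns there is a network of gain $K_1$ in which $x^0=\xi^{0,\mu}$ implies $m^{\ell,\mu}\ge1-\varepsilon$, for any $\mu$ and any $2\log N\le\ell\le L$, provided that

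$$|\eta^0|<1,\qquad|\eta^{\ell-v}|<c_12^{v/12}\quad(1\le v<\ell),\tag{9}$$

$$|\eta^{\ell'}|<c_1(N/\log N)^{1/4}\quad(1\le\ell'<\ell).\tag{10}$$

*Proof.* The label $\mu$ is kept in a few large registers. A binary tree continually expands it into many small registers, which restore the pattern in the main pool. All couplings not specified below are zero.

*Step 1: cells.* Put $k=\lceil\log_2p\rceil=d+t$, where the constant $d\ge1$ is chosen in Step 5. Identify the labels with distinct words $b=(\beta,\nu)\in\{\pm1\}^d\times\{\pm1\}^t$. For $r\in\{0,1\}^j$, put $W_r(\nu)=\prod_{i\le j}\nu_i^{r_i}$. Set $s^0=1$.

Every layer $\ell\ge1$ contains a synfire pool of $2^t$ neurons. Every layer $\ell\ge2$ contains one *cell* for each $r\in\{0,1\}^j$, $0\le j\le t$. The cell has the following parts, listed with their intended values:

- data registers for $W_r(\nu)$, for $\beta_1,\dots,\beta_d$ and for $\nu_{j+1},\dots,\nu_t$;
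- for each data register, a *unit* register with value 1;
- two registers with values $f=s^{\ell-1}s^{\ell-2}$ and $f'=s^{\ell-2}$;
- two single neurons, with states $s^\ell$ and $s^{\ell-1}$.

One further cell, the *store*, has the same list as the root ($j=0$).

A cell is *correct* if its two single neurons have the stated states and each register has content $\tau\cdot(\text{value})\cdot\mathbf e_i$, with $\tau=\pm1$ and $i$ common to the cell. The role of $f$ and $f'$ is to distinguish a pattern from its negative.

Registers at level $j$ have size $n_j=2^{\lfloor(t-j)/3\rfloor}$. Those of the store have size $n_*$, the largest power of two not exceeding $\sqrt{2^t/t}$. For large $N$ we have $n_*\ge n_0$.

*Step 2: propagation.* For $\ell\ge2$, each cell of layer $\ell+1$ reads its parent in layer $\ell$. The parent of $(r,0)$ and $(r,1)$ is $r$. The store is the parent of both the root and itself. All gates into a cell use $\Delta=n'^{-1/2}$, where $n'$ is the register size of the parent. The gates are as follows.

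- A data register is the product of the corresponding register of the parent and its unit. The exception is $W_{(r,1)}=W_r\,\nu_{j+1}$.
- A unit is the square of the corresponding unit of the parent.
- The new $f'$ is $ff'$. The new $f$ is the product of the two single neurons of the parent.

The first single neuron has field zero. The second has field $n\Delta s^\ell$, taken from the synfire pool, where $n$ is the register size of its own cell.

By Lemma 4, a correct parent gives a correct child if $|\eta^\ell|<n\Delta$. For the store this tolerance is $\sqrt{n_*}$. At level $j$ it satisfies

$$n_j\Delta\ge\tfrac12\,2^{(t-j)/12}.\tag{11}$$

Indeed, for $j\ge1$ we have $n_j\Delta\ge\sqrt{n_j/2}$, and for $j=0$ we have $n_0/\sqrt{n_*}\ge2^{t/3-1-t/4}$.

*Step 3: loading.* Put $\psi_0=1$ and $\psi_i=b_1\cdots b_i$. Let $\Gamma$ be the $(k+1)\times p$ matrix of these functions of the label. Its rows are restrictions of distinct characters of $\{\pm1\}^k$, so $\|\Gamma\|^2\le2^k\le2p$.

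Give $k+1$ neurons of layer 1 the fields $\Gamma(X^0)^+x^0_{\rm main}$, where $+$ denotes the pseudoinverse. This map has bounded norm. If $x^0=\xi^{0,\mu}$ and $|\eta^0|<1$, these neurons take the states $\psi_i$.

Fill the store of layer 2 by gates with $\Delta=n_*^{-1/2}$. Use $b_i=\psi_{i-1}\psi_i$ for the bits, $\psi_i\psi_i$ for the $k+1$ units, $\psi_0\psi_0$ for $W$ and $f'$, and $s^1\psi_0$ for $f$. The two single neurons are driven as in Step 2.

Since $n_*$ is of order $\sqrt{N/\log N}$, conditions (9) and (10) with small $c_1$ make the store correct in all layers $2,\dots,\ell$.

*Step 4: readout.* Let $\hat\beta^\ell$ run cyclically through the $M=2^d$ elements of $\{\pm1\}^d$. A leaf ($j=t$) has registers of size 1. A correct leaf $r$ in layer $\ell$ therefore provides the signs

$$z=(\tau,\ \tau f,\ \tau f',\ \tau W_r,\ s^{\ell-1},\ \tau\beta_1,\dots,\tau\beta_d)$$

as linear functions of its neurons. Define

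$$G(z)=z_1z_2z_3z_4z_5\prod_{i=1}^d\mathbb 1\{z_1z_{5+i}=\hat\beta_i^{\ell+1}\}.$$

On a correct leaf, $G=\mathbb 1\{\beta=\hat\beta^{\ell+1}\}\,W_r(\nu)$, because $ff's^{\ell-1}=1$.

The function $G$ is odd and is nonzero at 32 points. For a sign vector $\zeta$ with $\zeta_1=1$,

$$2\big[\mathbb 1\{z=\zeta\}-\mathbb 1\{z=-\zeta\}\big]=\operatorname{sgn}z_1+\operatorname{sgn}\Big(\sum_{i=2}^{d+5}\zeta_iz_i-(d+3)z_1\Big).$$

The arguments of both sign functions are odd integers. Hence 17 neurons per leaf in layer $\ell+1$ have a fixed linear combination $Y_r^{\ell+1}$ that equals $G(z)$ whenever $|\eta^\ell|<1$.

We call $Y^\ell$ *valid* if $Y_r^\ell=\mathbb 1\{\beta=\hat\beta^\ell\}W_r(\nu)$ for all leaves $r$. By Eq. (11), this holds if the store is correct in layer $\ell-t-2$ and

$$|\eta^{\ell-1}|<1,\qquad|\eta^{\ell-2-v}|<\tfrac12\,2^{v/12}\quad(0\le v\le t).\tag{12}$$

Define $\omega^\ell\in\mathbb R^p$ as follows. Its entry at a label $(\hat\beta^\ell,\nu')$ is $2^{-t}\sum_rW_r(\nu')Y_r^\ell$, and its other entries are zero. By orthogonality of the $W_r$, the map $Y^\ell\mapsto\omega^\ell$ has norm at most $2^{-t/2}$. A valid $Y^\ell$ gives $\omega^\ell=\mathbb 1\{\beta=\hat\beta^\ell\}\,\mathbf e_\mu$.

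For $\ell\ge2$, give the main pool of layer $\ell+1$ the fields

$$X^{\ell+1}\big[a\,(X^\ell)^+x^\ell_{\rm main}+\omega^\ell\big],\tag{13}$$

where $0<a\le1$ is chosen in Step 6.

*Step 5: size and gain.* Summing over all registers in a layer,

$$\sum n^2\le2(d+t+2)\frac{2^t}t+\sum_{j=0}^t2^{j+1}(d+t-j+2)\,2^{2(t-j)/3}=O(d\,2^t),$$

with an absolute constant. Thus $O(d2^t)=O(d2^{-d}N)$ neurons are needed outside the main pool. Choose $d=d(\varepsilon)$ so that this number is at most $\varepsilon N/4$.

Each $A^\ell$ is a sum of a bounded number of maps, and each of them has norm bounded in terms of $\alpha$ and $\varepsilon$:

- Every register enters gates at most eight times. By Lemma 4, the terms containing $H$ have squared norm at most 8.
- The offsets and the fields of the single neurons are read from $2^t$ neurons. By the sum above, their squared norm is $O(d)$.
- The readout is block diagonal, with blocks bounded in terms of $d$.
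- The map (13) is bounded by regularity and because $2^t\ge p/M$.
- The loading map was bounded in Step 3.

This defines $K_1$.

*Step 6: recovery.* Let $\kappa=c_0^{-2}\ge1$, so that $\|X^{\ell+1}(X^\ell)^+\|\le\kappa$. Consider a step with valid $Y$ and $|\eta|<a/2$.

If $\beta=\hat\beta$, the field (13) is the correct pattern plus a vector of norm at most $a\kappa\sqrt N$. A neuron can be wrong only where this vector has modulus at least $1/2$. So at most $4a^2\kappa^2N$ neurons are wrong, whatever the previous state was.

If $\beta\ne\hat\beta$ and $E$ neurons were wrong, the field is $a$ times the sum of the correct pattern and a vector of squared norm at most $4\kappa^2E$. So at most $16\kappa^2E$ neurons are wrong.

The first case occurs once in any $M$ consecutive steps. Choose $a$ so that $4a^2\kappa^2(16\kappa^2)^{M-1}\le\varepsilon/4$, and require $c_1\le\frac a2\,2^{-(M+2)/12}$.

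For large $N$ we have $\ell\ge2\log N\ge t+M+4$. Condition (9) then implies (12) for each of the layers $\ell-M,\dots,\ell-1$. It also implies $|\eta^{\ell-M}|,\dots,|\eta^{\ell-1}|<a/2$.

Thus at most $\varepsilon N/4$ neurons of the main pool are wrong in layer $\ell$. At most $\varepsilon N/4$ neurons lie outside the main pool, so $m^{\ell,\mu}\ge1-\varepsilon$. ∎

## 4. Results

We first obtain the relation between information and depth.

**Theorem 1.** For every $g>0$ there is $L_0(g)$ such that the following holds for all $N$ and all $L\ge L_0(g)$. Put

$$Q=\frac{g^4N}{(\log L)^2},\qquad C=4\times10^4 .$$

(a) For every network of gain $K$ and every distribution of $x^0$,

$$I(x^0;x^L\mid\eta^0,\dots,\eta^{L-1})\le CQ .$$

(b) There is a network of gain $K$, with the same matrix $A$ in every layer, that carries $\lfloor Q/128\rfloor$ bits. They are recovered from $x^L$ alone with probability at least $1-1/L$.

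*Proof.* (a) Rescale so that $\delta=1$ and $K=g$. Take $R^2=\frac13\log L$ in Lemma 2, and divide the inputs into blocks of $T+1$ consecutive steps.

The Gaussian law of a block dominates $q$ times the product of uniform laws in Lemma 2, where $q=\prod_{j=0}^TR_j\phi(2R_j)$. Since $R_j\ge g/2$, $\sum_jR_j^2\le\frac43R^2$ and $T=O_g(\log R)$,

$$\log q\ge-\tfrac83R^2-O_g(\log R),\qquad\text{so that}\qquad q\ge L^{-8/9-o(1)} .$$

We may therefore generate the inputs by marking each block independently with probability $q$. A marked block is drawn from the uniform laws, and an unmarked block from the remaining part of the Gaussian law.

The probability that no block is marked is at most $\exp(-L^{1/9-o(1)})$. For $L\ge L_0(g)$ this is less than $g^4/(\log L)^2$. On this event we use $S_L\le N\log2$.

Given the position of the first marked block, the hypotheses of Lemma 2 hold for that block, and $S$ cannot increase afterwards. By Eq. (6), the information is at most

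$$514B(R)+Q=(514\cdot72+1)Q\le CQ .$$

(b) Let $n$ be the least power of two with $n\ge4g^{-2}\log L$. Then $8\le n<8g^{-2}\log L$ for large $L$. If $k=\lfloor Q/128\rfloor\ge1$, then $(k+1)n^2\le2kn^2\le N$, and Lemma 3 applies. The failure probability is at most $Le^{-g^2n/2}\le1/L$. ∎

By Fano's inequality, recovering $k\ge1$ uniform bits with probability $3/4$ requires at least $k/8$ nats. Hence the largest such $k$ lies between $\lfloor Q/128\rfloor$ and $8CQ$. Equivalently, once $N/k$ is large enough in terms of $g$, the greatest depth that $k$ bits can reach satisfies

$$\log L=\Theta\big(g^2\sqrt{N/k}\big),$$

with absolute constants. In particular, there is no critical strength of the common input above which a long memory becomes impossible.

We now return to the overlap.

**Theorem 2.** Fix $0<\alpha<1$ and $g>0$. Let $p=\lfloor\alpha N\rfloor$ and $N\to\infty$.

(a) For $0<\varepsilon<1-\alpha$ there is $c=c(\alpha,\varepsilon)>0$ with the following property. With probability tending to one over the patterns, there is a network of gain $K$ such that, started from $x^0=\xi^{0,\mu}$,

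$$\operatorname{Prob}_w\big[m^{\ell,\mu}\ge1-\varepsilon\big]\ge P(g)-o(1),\qquad P(g)=\prod_{v=0}^\infty\operatorname{erf}\big(cg\,2^{v/12}\big).$$

This holds uniformly in $\mu$ and in

$$2\log N\le\ell\le\exp\big(cg^2\sqrt{N/\log N}\big).$$

Here $P(g)>0$ for every $g$, and $P(g)\to1$ as $g\to\infty$.

(b) Let $L=L(N)\ge L_0(g)$. With probability tending to one over the patterns, the following holds for every network of gain $K$. If $\mu$ is uniform and $x^0$ is any cue for $\mu$ that is independent of $w$, then

$$\mathbb E\,(m^{L,\mu})^2\le\frac{Cg^4N}{(\log L)^2\log p}+O\Big(\frac1{\log N}\Big).$$

In particular, the overlap tends to zero in mean square if $\log L\gg\sqrt{N/\log N}$.

*Proof.* (a) Let $L$ be the largest integer in the stated range. Since $\log L=o(N)$, the patterns are regular with probability tending to one.

Multiply the couplings of Lemma 5 by $K/K_1$. This is equivalent to running the unscaled network with inputs of variance $K_1^2/g^2$.

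By independence, condition (9) has probability at least $P(g)$ if $c$ is small. Condition (10) fails with probability at most

$$L\exp\Big(-\frac{c_1^2g^2}{2K_1^2}\sqrt{N/\log N}\Big),$$

which tends to zero if $c\le c_1^2/(4K_1^2)$. The properties of $P$ follow from $1-\operatorname{erf}x\le e^{-x^2}$.

(b) Fix the patterns. Theorem 1(a) and the data processing inequality give $I(\mu;x^L)\le CQ$. Let $\mu'$ be an independent uniform label. The Donsker–Varadhan inequality gives

$$(\log p)\,\mathbb E(m^{L,\mu})^2\le I(\mu;x^L)+\log\mathbb E\,p^{(m^{L,\mu'})^2}.$$

By convexity, $p^y\le1+py$ for $0\le y\le1$. For every state $x^L$ we have $\sum_{\mu'}(m^{L,\mu'})^2\le\|\Xi^L\|^2/N$. The last logarithm is therefore at most $\log(1+\|\Xi^L\|^2/N)$. By the Fact, this is $O(1)$ with probability tending to one. ∎

Part (a) concerns each layer separately. After an input $\eta$, at most $K^2N/\eta^2$ neurons differ from $\operatorname{sgn}\eta$, so large inputs destroy the overlap temporarily in any network. The network of Lemma 5 recovers the pattern afterwards, whereas by Eq. (3) the Hebbian recursion does not.

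**Free thresholds.** The square in Theorem 1 arises because the offsets must be produced by the couplings. If each neuron may instead have an arbitrary fixed threshold, Theorem 1 holds with $Q=g^2N/\log L$.

For (a), omit the counting of large fields in Lemma 1. Equations (4) and (5) then hold with $B(R)=4K^2N/R^2$. The rest of the proof is unchanged, since $B(R_j)\le16^jB(R)$ and $16^TB(R)\ge N$. For (b), Lemma 3 needs no synfire pool, so $N\ge2n(k+1)$ is enough.

**Scope.** As in [4], probabilities are taken over the ensemble of $w$. The upper bounds allow a reader to know all the common inputs, but not the vectors $w^\ell$ themselves. Some such restriction is necessary. For almost every fixed $w$, the states $x^0$ and $-x^0$ remain opposite forever, so a reader who knows $w$ keeps one bit.

The constructions use precisely tuned couplings. We claim neither a local learning rule for them nor tolerance of additional independent noise. The constants have not been optimized.

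## 5. Summary

We considered layered networks of sign neurons without thresholds, with bounded gain, in which the only noise is a common Gaussian input. Short rising bursts of this input limit the information at depth $L$ to $O(g^4N/(\log L)^2)$ in every network. A network built from a synfire pool, staggered offsets and a Hadamard matrix attains this order.

For $\alpha N$ random patterns with $\alpha<1$ and exact cues, the retrieval peak decays on a scale independent of $N$ in the Hebbian recursion. With suitable couplings it is present up to depth $\exp\Theta(\sqrt{N/\log N})$, and no couplings of bounded gain improve the order of this exponent.
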